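# Bellman Multicalibration Is Statistically Easy but Does Not Reduce to Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman calibration asks a value predictor to match its own one-step Bellman target on average at each predicted value. It can be enforced by one-dimensional regression, but it does not protect subgroups and cannot add information to the original predictor. In supervised learning, multicalibration removes both limitations with polynomially many calls to a regression oracle. We show that no such reduction exists for value functions. *Bellman multicalibration* has polynomial sample complexity without completeness, realizability or state coverage. Yet every black-box learner needs $K^{\Omega(\log K)}$ oracle calls on instances whose horizon, inverse accuracy and logarithmic class size are at most $K$. On these instances the oracle is essentially no better than enumerating the class. The lower bound holds for policy evaluation from stationary on-policy transitions, at any sample size, and for improper and randomized predictors. It disappears if the predictor may read a clock.

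## 1 Introduction

Long-run value predictions are often used for particular patients, customers or regions. A predictor that is accurate on average can be systematically wrong on such groups. When the data are single transitions, long-run returns are unobserved, and reliability has to be assessed through the Bellman equation.

Van der Laan and Kallus (2025) proposed the criterion
$$v(S)=E_\pi\{R+\gamma v(S')\mid v(S)\}.$$
They showed that iterated one-dimensional regression attains it without Bellman completeness or realizability. Their value-error bound retains a refinement term, because recalibration cannot separate states that the original predictor confuses.

Supervised learning has a general remedy. *Multicalibration* requires calibration on every subgroup in a rich class. It is attained by repeatedly finding a subgroup with a nonzero residual and correcting the prediction there (Hébert-Johnson et al., 2018). Each correction lowers the squared error, so any regression method for the class yields an efficient algorithm.

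The same program looks plausible for value functions. The Bellman operator is an affine contraction, and its fixed point is calibrated on every subgroup. However, each correction now changes the target. We prove that this obstructs every black-box algorithm.

| Criterion | Samples | Oracle calls |
|---|---|---|
| Supervised multicalibration | polynomial | polynomial |
| Bellman calibration | polynomial | none |
| **Bellman multicalibration** | **polynomial (Theorem 1)** | **superpolynomial (Theorem 2)** |
| Bellman multicalibration with a clock | polynomial | polynomial (Proposition 2) |

*Table 1. Costs in terms of the horizon, inverse accuracy and logarithmic class size.*

**Contributions.**

1. We show that Bellman multicalibration is **attainable from polynomially many transitions**, for any state distribution and any finite subgroup class.
2. Our main result is an **unconditional superpolynomial lower bound** on the number of regression calls needed to attain it. The hard instance has a single action and no distribution shift.
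3. We locate the difficulty in using **one predictor at both ends of a transition**. A periodic sequence of predictors can be multicalibrated efficiently.

### 1.1 Related work

**Post-hoc calibration.** Multicalibration reduces to agnostic learning and to regression (Hébert-Johnson et al., 2018; Gopalan et al., 2022; Globus-Harris et al., 2023). Recent lower bounds concern its polynomial exponents (Collina et al., 2026; Casacuberta et al., 2026). Bellman calibration has been extended to occupancy ratios (van der Laan and Kallus, 2026) and to a learned error score (Morimura, 2026). Xie and Jiang (2021) test Bellman residuals on joint level sets of pairs of candidates, by enumeration.

**Relation to Bellman learning and fixed points.** A natural algorithm adds a violated subgroup as a feature and solves the projected Bellman equation again, in the spirit of Parr et al. (2007). For stationary data, quasi-orthogonality of nested Galerkin solutions (Feischl, 2022; Gantumur, 2026) bounds its number of population rounds by a polynomial whose degree depends on the discount. Theorem 2 shows that the degree must grow with the horizon for every black-box algorithm.

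Perdomo (2025) obtains multicalibration when outcomes respond to predictions. Anagnostides et al. (2026) prove hardness of performative stability beyond the contractive regime. Our response map is a contraction, and the hardness comes from the subgroups.

**Computational barriers in RL.** The separations of Kane et al. (2022) and Golowich et al. (2024) concern control and exploration, both absent here. The contrast between Theorem 2 and Proposition 2 parallels that between stationary and nonstationary equilibria of stochastic games (Daskalakis et al., 2023). Our oracle model follows the spirit of Hazan and Koren (2016).

## 2 Multicalibration for Value Functions

### 2.1 Setup and Notation

We observe i.i.d. transitions $O=(S,A,R,S')$ with $S\sim\rho$ and $|R|\le1$. The effective horizon is $H=1/(1-\gamma)$. The target policy $\pi$ has transition operator $P$, Bellman operator $\mathcal Tv=r+\gamma Pv$ and value function $v_0$. Its action-probability ratio $w_\pi$ is known and at most $W$. Thus
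$$Y_v(O)=w_\pi(A\mid S)\{R+\gamma v(S')\}$$
has conditional mean $\mathcal Tv(S)$. We call the data *stationary* if $\rho P=\rho$.

A predictor takes values in $[-H,H]$, so $|\mathcal Tv|\le H$. It may use a random seed drawn afresh at each state. We treat this seed as part of the state.

### 2.2 Bellman Multicalibration

Let $\mathcal H$ be a finite class of subgroups, coded as $\{\pm1\}$-valued functions. We assume it contains $1$ and is closed under negation. Define
$$
\mathrm{MCal}(v)=\max_{h\in\mathcal H}E\Big|E\big[h(S)\{\mathcal Tv(S)-v(S)\}\mid v(S)\big]\Big| .
$$
Taking $\mathcal H=\{\pm1\}$ gives the $\ell^1$ Bellman calibration error. A richer class replaces the refinement error of the original predictor by the approximation error of the class.

**Proposition 1 (Value error).** *Suppose the data are stationary. If $g=\sum_h a_hh$ with $\sum_h|a_h|\le\Lambda$, then*
$$
\|v-v_0\|_{2,\rho}^2\le\frac{\|g-v_0\|_{2,\rho}^2+2(\Lambda+H)\,\mathrm{MCal}(v)}{1-\gamma^2}.
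$$

The factor $1/(1-\gamma^2)$ is the classical one for projected fixed points (Tsitsiklis and Van Roy, 1999).

### 2.3 Polynomially Many Transitions Suffice

**Theorem 1 (Sample complexity).** *There is an absolute constant $C$ such that, for $0<\varepsilon\le H$, some procedure using*
$$n\ge C\,W^2(H/\varepsilon)^5\log(|\mathcal H|/\delta)$$
*transitions returns $v$ with $\mathrm{MCal}(v)\le\varepsilon$ with probability at least $1-\delta$. No condition on $\rho$, $P$ or $v_0$ is needed.*

**Proof idea.** Any mixture of tests can be hedged by a short randomized program, whatever the target is. A fixed-point theorem gives a mixture that is also the strongest empirical test of its own program. This adapts forecast hedging (Kakade and Foster, 2008; Foster and Hart, 2021). It gives no efficient way to find the fixed point.

## 3 The Oracle Complexity of Bellman Multicalibration

### 3.1 Black-Box Learners

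On a binary-valued class, every weighted regression or classification objective is affine in the values of $h$. It is therefore enough to consider linear objectives.

A *query* assigns real weights $a_i$, with $\sum_i|a_i|\le1$, to distinct sampled states $s_i$. Both current and next states may be used. A *$(\tau,M)$-oracle* returns a binary function $g$ with
$$
\sum_i a_ig(s_i)\ge\max_{h\in\mathcal H}\sum_i a_ih(s_i)-\tau .
$$
The function $g$ must equal a member of $\mathcal H$, except possibly at queried states with $|a_i|>1/M$. So the oracle may memorize fewer than $M$ heavily weighted points. On queries with no such points it is an ordinary approximate empirical risk minimizer.

A *black-box learner* sees the rewards, and it accesses states only by evaluating functions that the oracle has returned. It may choose its queries adaptively and use unlimited computation. Its output is an arbitrary measurable function of the returned functions and a fresh seed.

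This model contains the usual boosting algorithms for multicalibration. It also allows frozen targets, reweighting, regression on next states, averaging of iterates and removal of features.

### 3.2 A Superpolynomial Lower Bound

**Theorem 2 (No reduction to regression).** *There is an absolute constant $C$ with the following property. Let $b,d\ge2$ be integers, and let*
$$H\ge Cb^3d,\qquad \varepsilon=(2^dH)^{-C},\qquad N=(b+1)^d .$$
*There are a single-action MDP with horizon $H$ and stationary data, and a class with $|\mathcal H|\le N/\varepsilon$, for which the following holds.*

*For all $\tau,\delta\in(0,1)$ and $M\ge4\tau^{-2}\log(|\mathcal H|^2/\delta)$, there is a $(\tau,M)$-oracle under which any black-box learner making at most $N-2$ calls attains $\mathrm{MCal}(v)\le\varepsilon$ with probability at most $\delta$. This holds at every sample size.*

Take $b=2^d$ and $H=Cb^3d$. Then $H$, $1/\varepsilon$ and $\log|\mathcal H|$ are at most $K=2^{O(d)}$, while
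$$N\ge 2^{d^2}=K^{\Omega(\log K)},\qquad N\ge|\mathcal H|^{1-O(1/d)} .$$
Theorem 1 needs only $\mathrm{poly}(K)$ transitions on the same instances.

Alternatively, take $b\asymp H^{1/4}$ and $\log_2H\le d\le b$. The lower bound becomes
$$(1/\varepsilon)^{\Omega(\log H)} .$$

**Proof idea.** The instance forces the learner to count through the $N$ leaves of a tree.

- A *gate* is a chain of $m$ layers along which the state is copied, while the available subgroup rotates slowly from one Gaussian coordinate to another. Repeated conditioning carries the prediction to the new coordinate with loss $O(1/m)$, as in the Zeno effect (Misra and Sudarshan, 1977). A predictor that knows the old coordinate can keep it instead. Thus $b$ gates form a $(b+1)$-way switch, and $d$ switches select a leaf.
- The subgroups that would change a switch are multiplied by centered rare bits, which we call *keys*. Regression cannot find these subgroups until the preceding leaf is known. As in zero-chain lower bounds (Carmon et al., 2020), each call advances by at most one leaf.
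- A prediction that stops at an intermediate leaf leaves a weak signal on the next key. So does a prediction that mixes several leaves or discards information inside a gate. A chain of *amplifier* layers, driven only by multicalibration constraints, enlarges this signal until it forces the switch.

The last step is what handles arbitrary predictors. It shows that every multicalibrated predictor reaches the final leaf.

**Discussion.** Theorem 2 concerns reliability on subgroups. It does not say that value accuracy alone is hard to obtain. For example, with stationary data, fitted iteration over a fixed convex class is contractive. What it cannot efficiently guarantee in general is multicalibration against the target that the final predictor itself defines.

### 3.3 Predictors with a Clock

Augment the state with a clock $i\in\{1,\dots,I\}$ that starts uniformly and decreases by one modulo $I$ at each step.

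**Proposition 2 (Periodic predictors).** *Let $I=\lceil4H/\varepsilon\rceil$. Given an oracle with sufficiently small inverse-polynomial tolerance, a black-box learner attains $\mathrm{MCal}\le\varepsilon$ on the augmented process with probability at least $1-\delta$. It uses $\mathrm{poly}(WH/\varepsilon)$ calls and $\mathrm{poly}(WH/\varepsilon,M,\log(|\mathcal H|/\delta))$ transitions, for any $\rho$.*

## 4 Conclusion

The freedom of Bellman calibration from structural assumptions extends to rich subgroup classes, but its computational simplicity does not. Efficient methods must use structure beyond a regression oracle or relax the requirement, for example by allowing a clock.

Our lower bound is quasi-polynomial, requires inverse-polynomial accuracy, and concerns black-box learning from one-step transitions. The exact oracle complexity and the effect of long trajectories remain open.

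## Appendix A. Proofs of the Positive Results

**Proof of Proposition 1.** Put $\Delta=v_0-v$, $D=g-v$ and $e=(\Lambda+H)\mathrm{MCal}(v)$. We have $\langle D,\mathcal Tv-v\rangle\le e$ and $\mathcal Tv-v=\Delta-\gamma P\Delta$. Stationarity gives $\|P\Delta\|\le\|\Delta\|$, so $\langle D,\Delta\rangle\le\gamma\|D\|\|\Delta\|+e$. Therefore
$$\|g-v_0\|^2\ge\|\Delta\|^2-2\gamma\|D\|\|\Delta\|+\|D\|^2-2e\ge(1-\gamma^2)\|\Delta\|^2-2e.\qquad\blacksquare$$

**Proof of Theorem 1.** Let $B=\lceil2H/\varepsilon\rceil$ and $\eta=H/B$. Let $\mathcal Z$ be the multiples of $\eta$ in $[-H,H]$.

Given distributions $\lambda=(\lambda_z)_{z\in\mathcal Z}$ on $\mathcal H$, draw independent $h_{i,z}\sim\lambda_z$ for $0\le i<B^2$. Define
$$F_0=0,\qquad F_{i+1}(s)=\mathrm{clip}_{[-H,H]}\{F_i(s)+\eta h_{i,F_i(s)}(s)\}.$$
Let $F$ be $F_i$ for a uniform $i<B^2$. The predictor $v_\lambda$ uses an independent copy of $F$ at each state.

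Write $\bar h_z$ for the mean of $\lambda_z$. For fixed $s$ and $|y|\le H$,
$$(y-F_{i+1})^2\le(y-F_i)^2-2\eta h_{i,F_i}(y-F_i)+\eta^2 .$$
The functions $h_{i,\cdot}$ are independent of $F_i$. Taking expectations and summing gives
$$E\big[\bar h_{F(s)}(s)\{y-F(s)\}\big]\le \frac{H^2}{2\eta B^2}+\frac\eta2\le\frac\varepsilon2. \tag{1}$$

For a table $h=(h_z)$ and an independent copy $F'$ of $F$, set
$$\Phi(\lambda,h)=E\big[h_{F(S)}(S)\{Y_{F'}(O)-F(S)\}\big].$$
Then $\mathrm{MCal}(v_\lambda)\le\max_h\Phi(\lambda,h)$. Applying (1) with $y=\mathcal Tv_\lambda(s)$ gives $\Phi(\lambda,\bar h)\le\varepsilon/2$.

Let $\Phi_n$ use the empirical law of $O$. It is continuous in $\lambda$, and it is a sum of linear functions of the individual $h_z$. Kakutani's theorem gives a $\hat\lambda$ whose mean table maximizes $\Phi_n(\hat\lambda,\cdot)$. Hence
$$\mathrm{MCal}(v_{\hat\lambda})\le\varepsilon/2+2\sup|\Phi_n-\Phi| .$$

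Every deviation here is an average of deviations for deterministic triples $(F,F',h)$. There are $\exp\{O(B^3\log|\mathcal H|)\}$ triples, and their summands are bounded by $2WH$. Hoeffding's inequality and a union bound make the supremum at most $\varepsilon/4$. $\blacksquare$

**Proof of Proposition 2.** We use supervised multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). For labels bounded by $WH$ whose conditional means lie in $[-H,H]$, it returns a $[-H,H]$-valued predictor with $\ell^1$ multicalibration error $\varepsilon/2$. It needs $\mathrm{poly}(WH/\varepsilon)$ agnostic-learning calls at inverse-polynomial tolerance, and polynomially many samples. On batches of at least $M$ points, scaled so that $|a_i|\le1/M$, our oracle is such an agnostic learner.

Set $V_1=0$, and obtain $V_{i+1}$ from the labels $Y_{V_i}$ on fresh data. Predict $V_i$ when the clock reads $i$. Each reading $i\ge2$ contributes error at most $\varepsilon/2$, and the reading $1$ contributes at most $2H$. The total is at most $\varepsilon/2+2H/I\le\varepsilon$. $\blacksquare$

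## Appendix B. The Hard Instance

There is one action, and $\pi$ now denotes the usual constant.

### B.1 Parameters

Let $C_1$ be a large absolute integer. Constants in $O(\cdot)$ do not depend on $C_1$. Put $m=C_1b^2d$, assume $H\ge200bm$, and define
$$\beta=\gamma^2,\quad \alpha=\frac{\pi}{2m},\quad c_0=\frac1{250},\quad s_\ell=(c_0\beta^{bm})^\ell,$$
$$\theta=\frac{s_d}{4bm^2},\quad \xi=\theta^2,\quad\kappa=\frac{\xi^4}{H^2},\quad q=\frac1m,\quad p=\kappa q .$$
Then $\beta\ge\beta^{bm}\ge0.99$ and $\xi\le m^{-4}$. For a standard Gaussian $x$, write $a_0=E\sin^2x=(1-e^{-2})/2>0.43$.

Let $J$ be the least even integer with $1.2^{J/2}\ge1/\theta$. For each level $0\le\ell<d$, define amplitudes by
$$A_{\ell,J}=s_\ell/50,\qquad A_{\ell,r+1}=\begin{cases}1.5A_{\ell,r},&r\text{ odd},\\0.8A_{\ell,r},&r\text{ even}.\end{cases}$$
Thus $A_{\ell,1}=s_\ell/(75\cdot1.2^{J/2-1})\in[\xi,\theta]$, and $A_{\ell,1}\le A_{\ell,r}\le A_{\ell,J}$. Put
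$$w_r=A_{\ell,r}/(\beta a_0s_\ell).$$
Then $w_r<0.05$ and $\beta(1-w_r)\ge0.94$.

### B.2 States

Nodes are words $\nu$ over $\{0,\dots,b\}$ of length at most $d$. The vector $x$ has independent standard Gaussian coordinates $x_\emptyset$ and $x_{\nu j}$ for $j\ge1$. We set $x_{\nu0}=x_\nu$. Distinct words of equal length therefore carry independent variables.

For $t=(j-1)m+i$ with $1\le j\le b$ and $1\le i\le m$, say that $t$ lies in *gate $j$*. Define
$$X_{\nu,t}=x_{\nu(j-1)}\cos i\alpha+x_{\nu j}\sin i\alpha,\qquad Y_{\nu,t}=x_{\nu(j-1)}\sin i\alpha-x_{\nu j}\cos i\alpha,$$
$$\phi_{\nu,t}=\cos(X_{\nu,t}\cos\alpha)\,\sin(Y_{\nu,t}\sin\alpha),$$
and $X_{\nu,0}=x_\nu$. The variables $X_{\nu,t}$ and $Y_{\nu,t}$ are independent standard Gaussians, and $X_{\nu,jm}=x_{\nu j}$.

Since $X_{\nu,t-1}=X_{\nu,t}\cos\alpha+Y_{\nu,t}\sin\alpha$, the addition formula gives
$$\|\sin X_{\nu,t-1}-\sin X_{\nu,t}-\phi_{\nu,t}\|_2=O(\alpha^2),\qquad E[\phi_{\nu,t}\mid X_{\nu,t}]=0. \tag{2}$$

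A *channel* of level $\ell$ is $c=(\nu,j,\mathrm{loc})$ or $c=(\nu,j,\mathrm{leaf})$, with $|\nu|=\ell$ and $1\le j\le b$.

The state space is a disjoint union of layers. Each layer $e$ has a product law $\mu_e$.

- The **root layer** has state $x$ and reward $\sin x_\emptyset$. All other rewards are zero.
- The **main layer** $(\ell,t)$, for $0\le\ell<d$ and $1\le t\le bm$, has state $(x,k^+,k^-)$. The bits $k^\sigma_c$ are Bernoulli$(p)$ and are indexed by the channels of level $\ell$.
- The **amplifier layer** $[\ell,\sigma,r]$, for $\sigma=\pm1$ and $1\le r\le J$, has bits $z_c\sim\mathrm{Bernoulli}(q)$ and $k_c\sim\mathrm{Bernoulli}(p_r)$, indexed by the same channels. Here $p_r=p$ for odd $r$, and $p_r=\kappa qp$ for even $r$.

Write $\mathsf O_0$ for the root layer and $\mathsf O_{\ell+1}=(\ell,bm)$. The *output event* of channel $c$ on $[\ell,\sigma,r]$ is
$$E_c=\begin{cases}\{z_c=k_c=1\},&r\text{ odd},\\ \{z_c=1\},&r\text{ even}.\end{cases}$$

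### B.3 Transitions

We first define how a bit vector $k$ *reads* an amplifier layer. Couple a state $\omega'$ of that layer with the bits $k_c=B_c\mathbf 1_{E_c}(\omega')$, where the $B_c$ are independent Bernoulli$(\kappa)$ variables. The move draws $\omega'$ from its conditional law given $k$. The probabilities $p$ and $p_r$ match the marginals of these couplings.

With probability $1-\gamma$, the process restarts from $\mu_e$ in a uniformly chosen layer $e$. Otherwise it moves as follows. Coordinates not mentioned are drawn afresh, and densities are relative to the law of the destination layer.

1. The root moves to a fresh root state.
2. For $t\ge2$, layer $(\ell,t)$ moves to $(\ell,t-1)$ and keeps $(x,k^+,k^-)$.
3. Layer $(\ell,1)$ moves to $\mathsf O_\ell$ with probability $c_0$ and keeps $x$. For each $\sigma$, with probability $(1-c_0)/2$, the vector $k^\sigma$ reads $[\ell,\sigma,J]$.
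4. With probability $w_r$, layer $[\ell,\sigma,r]$ makes a *supply move* to $\mathsf O_\ell$ with density
$$\prod_{|\nu|=\ell}\{1+\sigma(Z_\nu-EZ_\nu)\sin x_\nu\}.$$
Here $Z_\nu$ is the maximum of the $2b$ bits $z_{(\nu,\cdot,\cdot)}$.
5. Otherwise, if $r\ge2$, its vector $k$ reads $[\ell,\sigma,r-1]$. If $r=1$, it makes a *probe move*. This goes to $(\ell,t)$ with probability $\beta^{bm-t}/(2bm)$ and density
$$\prod_{|\nu|=\ell}\{1+\sigma(k_{(\nu,j,\mathrm{loc})}-p)\phi_{\nu,t}\},$$
where $j$ is the gate of $t$. With the remaining probability, which is at least $1/2$, it goes to $\mathsf O_d$ with density
$$\prod_{|\nu|=\ell}\prod_{j=1}^b\{1+\sigma(k_{(\nu,j,\mathrm{leaf})}-p)\sin x_{\nu j}\}.$$

Each factor has the form $1+\zeta\phi$, with $\zeta$ and $\phi$ centered and bounded by one. Different factors use disjoint coordinates. These products are therefore densities, and every move carries the law of its origin layer to that of its destination.

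It follows that there is a stationary law $\rho=\sum_e\rho(e)\mu_e$. If $L=1+d(bm+2J)$ is the number of layers, the restarts give $\rho(e)\ge1/(HL)$.

### B.4 Subgroups

A *basic test* is one of the following functions on a single layer, extended by zero elsewhere.

- On every layer, the constant $1$.
- On the root, $\sin x_\emptyset$.
- On $(\ell,t)$, the functions $\sin X_{\nu,t}$ for $|\nu|=\ell$, and $k_c^\sigma-p$.
- On $(\ell,t)$ with $t>(j-1)m$, the functions $(k^\sigma_c-p)\sin x_{\nu(j-1)}$ for $c=(\nu,j,\cdot)$.
- On $[\ell,\sigma,r]$, the functions $k_c-p_r$ and $(k_c-p_r)z_c$.

Put $\varepsilon_0=\kappa^4/(2HL)$ and $Q=\lceil4H/\varepsilon_0\rceil$. For each basic test $h$, append to the state a uniform variable $U_h\in[0,1)$ that is refreshed at every step.

For $1\le i\le Q$, let $g_{h,i}=1$ if the fractional part of $U_h+i/Q$ is below $(1+h)/2$, and let $g_{h,i}=-1$ otherwise. Then
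$$E_{U_h}g_{h,i}=h,\qquad\Big|Q^{-1}\sum_ig_{h,i}-h\Big|\le2/Q. \tag{3}$$

Let $\mathcal H$ consist of $\pm1$ and all $\pm g_{h,i}$. Then $N\le|\mathcal H|=O(NLQ)$. The quantities $1/\varepsilon_0$, $L$ and $Q$ are at most fixed powers of $2^dH$. For large $C$ we thus have $\varepsilon\le\varepsilon_0$ and $|\mathcal H|\le N/\varepsilon$.

## Appendix C. Every Multicalibrated Predictor Reaches the Last Leaf

Fix any predictor $v$ with $\mathrm{MCal}(v)\le\varepsilon_0$. Expectations, inner products and $L^2$ norms refer to the law of the layer under discussion.

### C.1 Technical lemmas

**Lemma 1 (Rare bits filter the target).** *Let $f$ be a function of the next state.*

1. *For a reading or probe move with $|f|\le H$, the variance of $E[f\mid k]$ is at most $\kappa H^2$. The same bound holds conditionally on any event $k_c=1$.*
2. *For a supply move, $\mathrm{Var}\,E[f\mid z]\le2bq\,\mathrm{Var}f$.*

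*Proof.* The maximal correlation between two vectors made of independent pairs is the largest maximal correlation of a pair (Witsenhausen, 1975). If this number is $\varrho$, conditional expectation multiplies variances by at most $\varrho^2$.

For a reading pair, $\varrho^2=\mathrm{Var}(\kappa\mathbf 1_{E_c})/\mathrm{Var}(k_c)\le\kappa$. For a factor $1+\zeta\phi$, we have $\varrho^2\le\mathrm{Var}\,\zeta$. This is at most $p\le\kappa$ for a probe and at most $2bq$ for a supply move. Conditioning on $k_c=1$ turns one pair into independent noise and leaves the others unchanged. $\blacksquare$

By (3), every basic test $h$ on a layer $e$ and every bounded $w$ satisfy
$$|E_{\mu_e}[h\,w(v)(\mathcal Tv-v)]|\le HL(\varepsilon_0+4H/Q)\|w\|_\infty\le\kappa^4\|w\|_\infty .$$

On each layer we will use a normalization $u=(v-a)/s$ with $|a|\le H$ and $|s|\ge\xi$. A *normalized target* is a random variable $y$ whose conditional mean given the state is $(\mathcal Tv-a)/s$.

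Call $\psi(\omega,u)$ *admissible* if it is a sum of $O(1)$ terms $\lambda h(\omega)w(u)$ in which $h$ is a basic test, $|\lambda|\le m^3/\kappa^2$, and $w=O(H/\xi)$ on the range of $u$. The preceding bound gives
$$E[\psi(\omega,u)(y-u)]=O(\kappa^2m^3H/\xi^2)=O(\xi). \tag{4}$$

Suppose $\Psi(\omega,\cdot)$ is convex and has an admissible derivative. The tangent inequality and (4) yield
$$E\Psi(\omega,u)\le E\Psi(\omega,y)+O(\xi). \tag{5}$$
This is the convexity argument behind omniprediction (Gopalan et al., 2022).

### C.2 Normalizing the main layers

On every layer, $\mathcal Tv$ equals the reward, plus a constant from restarts, plus $\beta$ times the expected prediction after the move.

Use scale $1$ on the root and scale $c_0\beta^ts_\ell$ on $(\ell,t)$. Choose the offsets successively to absorb the constant terms. Each offset is $\gamma$ times a convex combination of earlier offsets and mean predictions, so it is bounded by $H$.

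Write $u^{(\ell)}$ for the normalized prediction on $\mathsf O_\ell$. Within level $\ell$, write $u_t$ for that on $(\ell,t)$. Realize these variables with a common $(x,k^+,k^-)$ and with independent refreshed coordinates.

The normalized target is $\sin x_\emptyset$ on the root and $u_{t-1}$ on $(\ell,t)$, where
$$u_0=u^{(\ell)}+G,\qquad G=\frac{1-c_0}{2c_0s_\ell}\sum_{\sigma=\pm1}\Big\{E[v_{[\ell,\sigma,J]}\mid k^\sigma]-Ev_{[\ell,\sigma,J]}\Big\}. \tag{6}$$
Here $u^{(\ell)}$ is independent of $(k^+,k^-)$, and $u_{bm}=u^{(\ell+1)}$. By Lemma 1, $G$ has standard deviation $O(\xi)$, both unconditionally and given any $k^\sigma_c=1$.

Apply (5) with $\Psi=(|u|-1)_+^2$, starting at the root. Each of the at most $m^2$ main layers adds $O(\xi)$, as does each use of (6). Hence, on the root and all main layers,
$$E(|u|-1)_+^2=O(m^{-2}),\qquad\|u\|\le2. \tag{7}$$

Call the gate $(\nu,j)$ *triggered* if either
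$$\sum_{t\text{ in gate }j}\langle u_t,\phi_{\nu,t}\rangle\ge\frac1m\qquad\text{or}\qquad\langle u^{(d)},\sin x_{\nu j}\rangle\ge\frac14. \tag{8}$$
The *triggering channel* is $(\nu,j,\mathrm{loc})$ in the first case and $(\nu,j,\mathrm{leaf})$ in the second.

### C.3 Amplification

**Lemma 2 (A triggered gate has large keys).** *There is an absolute $c_1>0$ such that the following holds for large $C_1$. Suppose $|\nu|=\ell$ and*
$$D:=\|u^{(\ell)}-\sin x_\nu\|^2\le c_1/b .$$
*If $(\nu,j)$ is triggered with channel $c$, then $\sigma E[G\mid k_c^\sigma=1]\ge2$ for both signs $\sigma$.*

*Proof.* Fix $\sigma$. On $[\ell,\sigma,r]$, normalize with offset $E\mathcal Tv$ and scale $\sigma A_{\ell,r}$. The normalized target is
$$y=Z_\nu-EZ_\nu+e(z)+g(k),$$
where $e$ and $g$ are centered. The term $e$ is the contribution of $u^{(\ell)}-\sin x_\nu$ to the supply move, so Lemma 1 gives $\|e\|^2=O(bqD)$. The term $g$ comes from the reading or probe move. Its standard deviation is $O(\xi)$, also given $k_c=1$.

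Put $\eta_r=E[g\mid k_c=1]$. We show by induction that $\eta_r\ge1$.

*First stage.* For a local channel, the probe densities and (8) give
$$A_{\ell,1}\eta_1=\beta(1-w_1)(1-p)\frac{s_{\ell+1}}{2bm}\sum_{t\text{ in gate }j}\langle u_t,\phi_{\nu,t}\rangle\ge\theta .$$
For a leaf channel they give $A_{\ell,1}\eta_1\ge0.9\cdot\frac12\cdot\frac{s_d}4\ge\theta$. Since $A_{\ell,1}\le\theta$, we have $\eta_1\ge1$.

*One stage.* Suppose $\eta_r\ge1$. Consider the nonnegative weight
$$\chi=z_c+(1-z_c)\frac{k_c}{p_r}=1+\frac{(k_c-p_r)(1-z_c)}{p_r}.$$
Inequality (5) applies to $\Psi=\chi\,(1-u)_+^2$. Since $EZ_\nu\le2bq$ and $\eta_r\ge1$,
$$
(1-y)_+\le\begin{cases}2bq+|e|+|g|,&\text{on }z_c=1,\\ 2bq+|e|+|g-\eta_r|,&\text{on }k_c=1.\end{cases}
$$
The vectors $z$ and $k$ are independent, so
$$E[(1-u)_+^2\mid z_c=1]\le q^{-1}\{E[\chi(1-y)_+^2]+O(\xi)\}=O(b^2q+bD+\xi/q).$$
The right side is as small as we wish when $c_1$ is small and $C_1$ is large. Also $Eu=O(\xi)$ by (4). Thus
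$$E[u\mid z_c=1]-Eu\ge0.9. \tag{9}$$

Next apply (4) to $\psi=(k_c-p_r)z_c/(p_rq)$. The target is additive in $z$ and $k$, so
$$E[u\mid z_c=k_c=1]-E[u\mid z_c=1]=\eta_r+O(\xi).$$
Combining this with (9) gives
$$E[u\mid z_c=k_c=1]-Eu\ge1.8. \tag{10}$$

*Passing to the next stage.* Given that the reading bit of channel $c$ equals one, the layer being read has law $\mu(\cdot\mid E_c)$.

- For odd $r$, (10) gives $\eta_{r+1}\ge0.94\cdot1.8/1.5>1$.
- For even $r<J$, (9) gives $\eta_{r+1}\ge0.94\cdot0.9/0.8>1$.

This completes the induction. Finally, (6) and (9) at $r=J$ give
$$\sigma E[G\mid k^\sigma_c=1]\ge\frac{249}{2}\cdot\frac{0.9}{50}>2.\qquad\blacksquare$$

### C.4 Passing through one level

**Lemma 3 (Each level selects one child).** *Under the hypotheses of Lemma 2 on $\nu$ and $D$, let $j\in\{0,\dots,b\}$ be the largest index such that gates $(\nu,1),\dots,(\nu,j)$ are all untriggered. Then*
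$$\|u^{(\ell+1)}-\sin x_{\nu j}\|^2\le D+O(b/m).$$

*Proof.* *Untriggered gates.* Put $\Delta_t=u_t-\sin X_{\nu,t}$. By (6) and (7), $\|\Delta_0\|^2\le D+O(\xi)$ and $\|\Delta_t\|\le3$.

The function $u-\sin X_{\nu,t}$ is admissible on $(\ell,t)$. Equations (4) and (2) therefore give
$$\|\Delta_t\|^2=\langle\Delta_t,\Delta_{t-1}\rangle+\langle u_t,\phi_{\nu,t}\rangle+O(\alpha^2+\xi).$$
Consequently,
$$\|\Delta_t\|^2\le\|\Delta_{t-1}\|^2+2\langle u_t,\phi_{\nu,t}\rangle+O(m^{-2}).$$
By (8), each untriggered gate adds at most $O(1/m)$. With $F=\sin x_{\nu j}$, we obtain
$$\|u_{jm}-F\|^2\le D+O(b/m). \tag{11}$$
This proves the lemma if $j=b$.

*The first triggered gate.* Otherwise let $c$ be a triggering channel of $(\nu,j+1)$, and write $E_\sigma=E[\,\cdot\mid k_c^\sigma=1]$. Define the convex function
$$\Gamma(u)=\int_u^\infty\mathrm{clip}_{[0,1]}\Big(\frac{1-a}{2}\Big)\,da .$$
It satisfies $0\le\Gamma(u)\le(1-u)_+^2$ and $\Gamma'(u)+\Gamma'(-u)=-1$.

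By (6) and Lemma 2,
$$(1-\sigma u_0)_+\le(|u^{(\ell)}|-1)_++|G-E_\sigma G| .$$
So $E_\sigma\Gamma(\sigma u_0)=O(m^{-2})$ by (7). The derivative of $(k_c^\sigma/p)\Gamma(\sigma u)$ is admissible throughout the level. Repeated use of (5) gives
$$E_\sigma\Gamma(\sigma u_{jm})=O(m^{-2}). \tag{12}$$

For $t>jm$, use the convex potential
$$\Psi(\omega,u)=\tfrac12(u-F)^2+\sum_{\sigma=\pm1}\frac{k_c^\sigma}{p}(1-\sigma F)\,\Gamma(\sigma u).$$
Because $\Gamma'(u)+\Gamma'(-u)=-1$, its derivative is
$$u+\Gamma'(u)-\Gamma'(-u)+\sum_{\sigma=\pm1}\frac{k_c^\sigma-p}{p}(\sigma-F)\,\Gamma'(\sigma u).$$
In this expression $F$ appears only multiplied by a centered key. It is therefore admissible on every layer with $t>jm$.

Apply (5) on these layers, drop the nonnegative key terms at the end, and use (12):
$$\tfrac12\|u_{bm}-F\|^2\le E\Psi(\omega,u_{jm})+O(bm\xi)\le\tfrac12\|u_{jm}-F\|^2+O(m^{-2}).$$
Together with (11), this proves the lemma. $\blacksquare$

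### C.5 The last leaf

**Lemma 4.** *For large $C_1$, we have $\langle u^{(d)},\sin x_\emptyset\rangle\ge1/4$.*

*Proof.* On the root, (4) gives $\|u^{(0)}-\sin x_\emptyset\|^2=O(\xi)$. Apply Lemma 3 at each level in turn. The accumulated error is $O(db/m)=O(1/(C_1b))$, so its hypothesis holds throughout.

We obtain a leaf $\lambda$ with $\|u^{(d)}-\sin x_\lambda\|\le0.1$. In particular,
$$\langle u^{(d)},\sin x_\lambda\rangle\ge a_0-0.1\ge1/4 .$$

Suppose $\lambda\ne0\cdots0$, and write $\lambda=\nu j0\cdots0$ with $j\ge1$. Then $x_\lambda=x_{\nu j}$, so gate $(\nu,j)$ is triggered by (8). But Lemma 3 selects child $j$ of $\nu$ only when that gate is untriggered. Hence $\lambda=0\cdots0$ and $x_\lambda=x_\emptyset$. $\blacksquare$

## Appendix D. Proof of Theorem 2

### D.1 What regression can reveal

Number the $N$ leaves in decreasing lexicographic order. Let $\mathrm{rk}(\nu)$ be the number of the first leaf extending $\nu$. Then $\mathrm{rk}(\nu b)=\mathrm{rk}(\nu)$, and the leaf $0\cdots0$ has rank $N$.

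Give the channels $(\nu,j,\cdot)$ the rank
$$\mathrm{rk}(\nu(j-1))=\mathrm{rk}(\nu j0\cdots0)+1. \tag{13}$$
A test involving a key has the rank of its channel, and $\sin X_{\nu,t}$ has rank $\mathrm{rk}(\nu)$. Constants and the root test have rank $1$. The subgroups $\pm g_{h,i}$ inherit the rank of $h$.

The *$n$-view* of a state consists of:

- its layer, and $U_h$ for every test of rank at most $n$;
- on the root, $x_\emptyset$;
- on $(\ell,t)$, the variables $X_{\nu,t}$ with $\mathrm{rk}(\nu)\le n$;
- all bits of channels of rank at most $n$;
- on $(\ell,t)$, the variable $x_{\nu(j-1)}$ whenever $t>(j-1)m$ and $(\nu,j,\cdot)$ has rank at most $n$.

The $n$-view determines the reward and every subgroup of rank at most $n$. On $\mathsf O_\ell$, its Gaussian part is exactly $\{x_\nu:|\nu|=\ell,\ \mathrm{rk}(\nu)\le n\}$.

**Lemma 5 (One rank per call).** *If a subgroup $g$ has rank at least $n+2$, then $g(S)$ and $g(S')$ have conditional mean zero given the $n$-views of both $S$ and $S'$.*

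*Proof.* By (3), it suffices to treat a basic test $h$. Condition also on the type of move. Restarts are immediate by independence.

*The test is $\sin X_{\nu,t}$.* The node $\nu$, its descendants and their channels all have rank above $n$. So the variables $x_{\nu0},\dots,x_{\nu b}$ on the test's layer are absent from its view.

When $x$ is copied, the other state's view involves only coordinates independent of these variables. Reading moves do not involve $x$. A supply move or local probe couples these variables only to channels of $\nu$ or its children, which are absent from both views.

A leaf probe couples a leaf variable only to a channel whose rank, by (13), exceeds that of the leaf. That channel is also absent. Thus $X_{\nu,t}$ is conditionally standard Gaussian in every case.

*The test is a centered key of channel $c=(\nu,j,\cdot)$ times a factor.* We check that the key is independent of the factor and the two views jointly.

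This is clear if the key is fresh, is copied, or plays no part in the move. In a reading move, the bits of channel $c$ at both ends form an independent block that is absent from both views. Within either state, the key is independent of the factor.

In a local probe, the key affects only $(X_{\nu,t},Y_{\nu,t})$ at the next state, for $t$ in gate $j$. The channels $(\nu,j',\cdot)$ with $j'\le j$ all have rank above $n$. The view therefore sees at most $X_{\nu,t}$ from this pair. By (2), integrating out $Y_{\nu,t}$ removes the dependence on the key.

In a leaf probe, the key affects only $x_{\nu j}$ on $\mathsf O_d$. By (13), the corresponding leaf has rank at least $n+1$, so this variable is absent from the view. $\blacksquare$

### D.2 The oracle

On call $n$, say that a queried state is *heavy* if $|a_i|>1/M$ and *light* otherwise. The oracle selects the subgroup of rank at most $n+1$ with the largest score on the light states. It then sets the value at each heavy state to $\mathrm{sign}(a_i)$.

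If this answer violates the required guarantee, we declare a *failure*. From that call on, the oracle returns exact maximizers over $\mathcal H$. It is therefore always a valid $(\tau,M)$-oracle.

To bound the failure probability, consider the run in which this correction is never applied. The two runs agree until the first failure. By induction, the weights on call $n$ of the uncorrected run are functions of the sample's $n$-views and the learner's randomness. Condition on these quantities.

The transitions remain independent, and almost surely all sampled states are distinct. Fix a subgroup of rank at least $n+2$. By Lemma 5, its light score is a sum of independent centered terms, one for each transition.

A transition with light weights $a_i,a_i'$ contributes at most $|a_i|+|a_i'|$ in absolute value, and
$$\sum_i(|a_i|+|a_i'|)^2\le2/M .$$
By Hoeffding's inequality, the light score exceeds $\tau$ with probability at most $e^{-\tau^2M/4}$.

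The oracle's answer is optimal on the heavy states. Its light score is nonnegative, because the class is closed under negation. So it can fail only if some subgroup of rank at least $n+2$ has light score above $\tau$. Over at most $N\le|\mathcal H|$ calls, this has probability at most
$$|\mathcal H|^2e^{-\tau^2M/4}\le\delta .$$

Suppose no failure occurs and the learner makes at most $N-2$ calls. The finitely many heavy states form a null set. The output is therefore almost everywhere a function of the $(N-1)$-view and a fresh seed.

On $\mathsf O_d$, these are independent of $x_\emptyset$, since the leaf $0\cdots0$ has rank $N$. Hence $\langle u^{(d)},\sin x_\emptyset\rangle=0$. Lemma 4 then gives $\mathrm{MCal}(v)>\varepsilon_0\ge\varepsilon$. $\blacksquare$
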